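# REDUCTION OF NONLINEAR COMPLEMENTARITY PROBLEMS TO P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS: INTERVAL DATA WITH A SAFETY FACTOR, AND ISOTONE NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

□ *We consider nonlinear complementarity problems whose mapping is accessible only through approximate values. Suppose that its slopes lie in a known interval matrix that still consists of P-matrices after its radius is multiplied by a fixed factor $\lambda>1$. We prove that the solution can be enclosed to any accuracy in deterministic polynomial time, given a solver for linear complementarity problems with P-matrices. The degree of the polynomial depends only on $\lambda$. No sparsity, separability, smoothness, or contraction property is assumed. We also give a quasi-polynomial reduction that needs no safety factor. It applies when the components are uniformly growing isotone functions of the linear forms of a block P-matrix, and these functions can be evaluated.*

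**Keywords** Computational complexity; Error bound; Interval matrix; Nonlinear complementarity problem; P-matrix.

**AMS Subject Classification** 90C33; 65G30; 65K10; 68Q25.

## 1. INTRODUCTION

For a mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem $NCP(f)$ asks for a zero $x^*$ of the residual

$$h(x):=\min\{x,f(x)\}. \tag{1.1}$$

If $f(x)=Mx+\Phi(x)$ with $\Phi(x)=(\Phi_i(x_i))$, the problem is called almost linear and is written $ALCP(\Phi,M)$. For constant $\Phi=q$ it is the linear problem $LCP(q,M)$. We call the latter a P-LCP if $M$ is a P-matrix.

Alefeld and Wang [1] extended the error bounds of Chen and Xiang [5] from P-LCPs to nonlinear problems. Their Theorem 3.20 assumes that $f'$ stays in an interval matrix $[A-R,A+R]$ of P-matrices, so that

$$|f(x)-f(y)-A(x-y)|\le R|x-y|\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.2}$$

It bounds $\|\hat x-x^*\|$ above and below by multiples of $\|h(\hat x)\|$. The ratio of the two bounds can grow exponentially with $n$. Their linear interval systems, and the enclosures in [2], are guaranteed to work under an H-matrix assumption. This leaves open how much it costs to enclose the error sharply under a P-matrix assumption. Is the nonlinear problem harder than the linear one?

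For separable convex minimization, Hochbaum and Shanthikumar [17] answered the corresponding question by a reduction to linear optimization. For complementarity, Newton-type methods solve a sequence of linear problems [10], but their convergence theory gives no global bound that is polynomial in the length of the data. Polynomial reductions to the P-LCP are known for explicitly given problems, such as vertical linear complementarity [3] and ARRIVAL [15].

For mappings given only by their values, polynomial bounds on the number of evaluations [4, 16], and recently on the running time [11, 12, 20], are known for contractions in $\ell_p$ norms. A P-matrix assumption supplies no such contraction. Indeed, we know of no polynomial algorithm for the P-LCP itself; see [9] for recent progress.

In this article we reduce two classes of nonlinear problems to the P-LCP. In both, a component of $f$ may depend on all variables in a way that has no short description.

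1. Let (1.2) hold, and let $[A-\lambda R,A+\lambda R]$ consist of P-matrices for a fixed $\lambda>1$. Then $NCP(f)$ reduces to the P-LCP in **polynomial time**, with an exponent $O(1+1/(\lambda-1))$ (Theorem 3.3 and Corollary 3.4).

2. Let $f_i(x)=\Psi_i(B_ix)$, where $(B_1,\dots,B_n)$ is a block P-matrix with $m$ rows in each block. Let the $\Psi_i$ be continuous, isotone, and uniformly growing, and suppose that their signs can be tested approximately at any rational point. Then $NCP(f)$ reduces to the P-LCP in time that is **quasi-polynomial** in $mn$ and polynomial in the number of digits (Theorem 4.3).

Both classes contain every P-LCP, so the reductions are equivalences. We know of no published reduction of this kind for components that are arbitrary functions of an unbounded number of variables.

Section 2 collects notation and two lemmas. Interval data are treated in Section 3 and isotone nonlinearities in Section 4. Section 5 gives examples, and Section 6 states what remains open.

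## 2. PRELIMINARIES AND NOTATIONS

Inequalities, absolute values, and minima of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm, $e_i$ for the unit vectors, and $e$ for the vector of ones. A mapping is isotone if it preserves $\le$. A matrix $M$ belongs to the set $\mathcal P_n$ of P-matrices if $\max_i u_i(Mu)_i>0$ for all $u\ne0$.

**Theorem 2.1** (see [8, Section 3.3]). *The following are equivalent:*

1. *$M\in\mathcal P_n$;*
2. *all principal minors of $M$ are positive;*
3. *$LCP(q,M)$ has exactly one solution for every $q$.*

Polytopes $\mathcal U_1,\dots,\mathcal U_n\subset\mathbb R^n$ form a *P-family* if every matrix whose $i$th row is a vertex of $\mathcal U_i$, for all $i$, is a P-matrix. The rows of an interval matrix contained in $\mathcal P_n$ are an example. Let $\mathcal U_i'$ be the convex hull of $\mathcal U_i\cup\{e_i\}$, and let $\mathcal J$ be the set of matrices with $i$th row in $\mathcal U_i'$ for all $i$. We use positive rational constants $\gamma,\Gamma$ such that

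$$\gamma\|u\|\le\|Ju\|\le\Gamma\|u\|\quad (J\in\mathcal J,\ u\in\mathbb R^n),\qquad \kappa:=\Gamma/\gamma. \tag{2.1}$$

Since $I_n\in\mathcal J$, we have $\gamma\le1\le\Gamma$. For an interval matrix, the best constants are those of [1, Theorem 3.20] with $\Delta=I_n$.

**Lemma 2.2.** *Let $\mathcal U_1,\dots,\mathcal U_n$ be a P-family.*

1. *If the entries of all vertices lie in $b^{-1}\mathbb Z\cap[-a,a]$, with positive integers $a,b$, then (2.1) holds with $\gamma=(nab)^{-n}$ and $\Gamma=na$.*

2. *If (2.1) holds, then for every $u$ there are an index $i$ and a sign $\sigma=\pm1$ with*
$$\sigma w^Tu\ge\gamma\|u\|\qquad\text{for all }w\in\mathcal U_i'.$$

3. *Let (2.1) hold and let $f$ be continuous. Suppose that $f_i(x)-f_i(y)\ge t$ whenever $\min_{w\in\mathcal U_i}w^T(x-y)\ge t\ge0$. Then $NCP(f)$ has exactly one solution $x^*$, and*
$$\gamma\|x-x^*\|\le\|h(x)\|\qquad\text{for all }x. \tag{2.2}$$

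*Proof.* The determinant is linear in each row. Hence, for $J\in\mathcal J$, it is a convex combination of principal minors of vertex matrices, the empty minor being $1$. Each of these is at least $b^{-n}$. Cramer's rule gives $\|J^{-1}\|\le b^n\,n!\,a^{n-1}$, and statement 1 follows.

For statement 2, let $u\ne0$. Choose the $i$th row of $J$ to minimize $|w^Tu|$ over $\mathcal U_i'$. By (2.1), one of these minima is at least $\gamma\|u\|$. For this $i$ the values $w^Tu$ form an interval, so they all have the same sign.

For statement 3, apply statement 2 to $u=x-y$, interchanging $x$ and $y$ if $\sigma=-1$. Both arguments of the minimum in $h_i$ increase by at least $\gamma\|u\|$ from $y$ to $x$. Thus $\|h(x)-h(y)\|\ge\gamma\|x-y\|$. It follows that $h$ is injective and has closed range. The range is also open by invariance of domain, so $h$ is onto. □

A *circuit* is a finite sequence of functions of $x\in\mathbb R^n$. Each of them is either a rational affine combination of the $x_j$ and of earlier functions, or a *gate*, that is, the minimum or maximum of two earlier functions. A choice of $n$ of the functions forms the output $F(x)$.

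If we drop all additive constants and replace each gate by some convex combination of its two arguments, the output becomes linear. We call its matrix a *slope matrix* of the circuit. The next lemma is a version of a known construction; compare [3, 14, 21].

**Lemma 2.3.** *If all slope matrices of a circuit are nonsingular, then its output has exactly one zero. This zero is obtained in polynomial time from the solution of one P-LCP, whose order is the number of gates.*

*Proof.* Consider a gate with arguments $\alpha,\alpha'$ and value $y$. Put $(w,w')=(\alpha-y,\alpha'-y)$ for a minimum, and $(w,w')=(y-\alpha,y-\alpha')$ for a maximum. The gate has its correct value exactly when $\min\{w,w'\}=0$.

Regard the numbers $w$ as free variables, and collect them in a vector. All functions of the circuit are then affine in $(x,w)$. The coefficient of $x$ in the output is the slope matrix that selects the first argument of every gate. We can therefore solve $F=0$ for $x$ as an affine function of $w$, and we obtain $w'=Mw+q$. Zeros of the output correspond bijectively to solutions of $LCP(q,M)$.

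It remains to show that $M$ is a P-matrix. Suppose that $w_l(Mw)_l\le0$ for all $l$, and evaluate the preceding affine relations with their constants dropped. The value of each gate then lies between its arguments. Hence a slope matrix annihilates $x$, and so $x=0$. By induction along the circuit all values vanish, which gives $w=0$. □

Running times count bit operations. A call to the P-LCP solver, or to an oracle for the nonlinear function, is charged only for the length of its input and output.

## 3. REDUCTION OF $NCP(f)$ WITH INTERVAL DATA

In this section $A$ and $R\ge0$ are rational matrices and $f$ satisfies (1.2). For rational $x$ and $\eta>0$, an oracle returns a vector in $\eta\mathbb Z^n$ within distance $\eta$ of $f(x)$. We assume that, for an integer $k\ge1$,

$$[A-\lambda R,A+\lambda R]\subset\mathcal P_n,\qquad \lambda=1+4/k. \tag{3.1}$$

The constants in (2.1) refer to this enlarged interval matrix.

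Put $\rho_i(u):=(R|u|)_i$, so that $\rho_i(u)\le\Gamma\|u\|$. Let $\mathcal L$ be the convex set of mappings $G:\mathbb R^n\to\mathbb R^n$ satisfying

$$|G_i(x)-G_i(y)|\le\rho_i(x-y)\qquad\text{for all }i,x,y.$$

The mapping $g(x):=f(x)-Ax$ belongs to $\mathcal L$. For any $G\in\mathcal L$, Lemma 2.2 shows that $\min\{x,Ax+G(x)\}$ has a unique zero $y$, and

$$\gamma\|x-y\|\le\|\min\{x,Ax+G(x)\}\|\le\Gamma\|x-y\|. \tag{3.2}$$

The upper bound holds because the row sums of $|A|+R$ are at most $\Gamma$.

Let $S$ be a finite nonempty set of points $c$, with computed values $v(c)$ satisfying $\|v(c)-g(c)\|\le\eta$. We interpolate by McShane's formula [19]:

$$(g_S)_i(x):=\min_{c\in S}\{v_i(c)+\rho_i(x-c)\}.$$

**Lemma 3.1.** *We have $g_S\in\mathcal L$ and*

$$|(g_S)_i(y)-g_i(y)|\le 2\min_{c\in S}\rho_i(y-c)+\eta. \tag{3.3}$$

*Proof.* Each term of the minimum satisfies the Lipschitz condition, hence so does the minimum. Moreover, $v_i(c)+\rho_i(y-c)-g_i(y)$ lies between $-\eta$ and $2\rho_i(y-c)+\eta$. □

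The idea is to split $g$ into $k$ equal parts and to replace one part at a time by an interpolant. The error of a single part is small enough to be absorbed by the safety factor. Given sets $S_{j+1},\dots,S_k$, define for $0\le j\le k$

$$f^{(j)}(x):=Ax+\frac1k\Big(j\,g(x)+\sum_{l>j}g_{S_l}(x)\Big),\qquad h^{(j)}(x):=\min\{x,f^{(j)}(x)\}.$$

Thus $f^{(k)}=f$, whereas $f^{(0)}$ is explicit and piecewise linear. Inequality (3.2) applies to every $h^{(j)}$.

**Algorithm 3.2.** The input is a rational $\hat x$ and a rational $\tau>0$ with $\|h(\hat x)\|\le\tau$. Set

$$\tau_j:=\frac{\tau}{2}(8\kappa)^{j-k}\quad(0\le j\le k),\qquad \eta:=\tau_0,$$

and return SOLVE$(k)$, which is defined as follows.

*SOLVE$(0)$.* Compute the zero of $h^{(0)}$ by Lemma 2.3. Round its components to the nearest multiples of $\eta/\Gamma$, and return the result.

*SOLVE$(j)$ for $j\ge1$.* Set $S_j:=\{\hat x\}$ and repeat the following steps.

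1. Set $x:=$ SOLVE$(j-1)$.
2. Evaluate $h^{(j)}(x)$ with $v(x)$ in place of $g(x)$. If the result has norm at most $\tau_j-\eta$, return $x$.
3. Otherwise add $x$ to $S_j$.

For $k=1$ the method is simply this: solve the interpolated problem, evaluate $f$ at its solution, and add that point to the interpolant.

**Theorem 3.3.** *Assume (1.2) and (3.1), and put*

$$T:=1+\lceil n(k+1)\log_2(8\kappa)\rceil .$$

*Algorithm 3.2 returns a point $x$ with $\|h(x)\|\le\tau/2$. It uses at most $T^k+1$ evaluations of $f$ and at most $T^k$ P-LCPs, each of order at most $3knT$.*

*Proof.* We show by induction on $j$ that SOLVE$(j)$ returns a point with $\|h^{(j)}(x)\|\le\tau_j$, and that for $j\ge1$ it makes at most $T$ passes through its loop.

*The case $j=0$.* We represent $h^{(0)}$ by a circuit. For each interpolation point $c$ we use $n$ gates for

$$|x_l-c_l|=\max\{x_l-c_l,\ c_l-x_l\},$$

and at most $n$ gates for the minima in the interpolant. Another $n$ gates form the outer minimum.

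In a slope matrix, each absolute value becomes $\theta x_l$ with $|\theta|\le1$. Each interpolant therefore contributes a matrix in $[-R,R]$, and so does their average. All slope matrices thus belong to $\mathcal J$, and Lemma 2.3 applies. After rounding, (3.2) gives $\|h^{(0)}(x)\|\le\eta=\tau_0$.

*The case $j\ge1$.* The residual in step 2 is computed with an error of at most $\eta$, so a returned point has the required property. The mapping $h^{(j)}$ does not change during the loop. Let $y$ be its zero, and define

$$d_i:=\min_{c\in S_j}\rho_i(y-c),\qquad i=1,\dots,n.$$

These numbers never increase. We claim that every unsuccessful pass at least halves $d_i+\eta$ for some $i$.

Let $x$ be the point of such a pass, and let $u=x-y$. Since $\eta\le\tau_j/8$, we have $\|h^{(j)}(x)\|>\tau_j-2\eta\ge\tau_j/2$. By (3.2),

$$\gamma\|u\|>\frac{\tau_j}{2\kappa}=4\tau_{j-1}. \tag{3.4}$$

Apply statement 2 of Lemma 2.2 to the enlarged interval matrix. It gives $i$ and $\sigma$ with

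$$\sigma u_i\ge\gamma\|u\|,\qquad \sigma(Au)_i\ge\lambda\rho_i(u)+\gamma\|u\|. \tag{3.5}$$

The nonlinear part of $f^{(j-1)}$ belongs to $\mathcal L$. Hence

$$\sigma\big(f_i^{(j-1)}(x)-f_i^{(j-1)}(y)\big)\ge\gamma\|u\|+\frac4k\rho_i(u).$$

Furthermore, $f^{(j-1)}-f^{(j)}=(g_{S_j}-g)/k$. Using (3.3) at $y$, we obtain

$$\sigma\big(f_i^{(j-1)}(x)-f_i^{(j)}(y)\big)\ge\gamma\|u\|+\frac{4\rho_i(u)-2d_i-\eta}{k}. \tag{3.6}$$

Now $\min\{y_i,f_i^{(j)}(y)\}=0$. The induction hypothesis, (3.5), and (3.6) therefore imply

$$\tau_{j-1}\ge\sigma h_i^{(j-1)}(x)\ge\gamma\|u\|+\min\Big\{0,\ \frac{4\rho_i(u)-2d_i-\eta}{k}\Big\}.$$

In view of (3.4), this forces $4\rho_i(u)-2d_i-\eta<-3k\tau_{j-1}\le-3\eta$. Equivalently,

$$\rho_i(x-y)+\eta<\tfrac12(d_i+\eta).$$

Since $x$ is added to $S_j$, the claim follows.

*Counting the passes.* All interpolation sets contain $\hat x$. By (3.3), $\|h^{(j)}(\hat x)\|\le\tau+\eta\le2\tau$, and so $\|\hat x-y\|\le2\tau/\gamma$. At the start of the loop we thus have

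$$\frac{d_i+\eta}{\eta}\le 4\kappa(8\kappa)^k+1\le(8\kappa)^{k+1}.$$

This quotient never falls below $1$. There are consequently at most $n(k+1)\log_2(8\kappa)\le T-1$ unsuccessful passes, which completes the induction.

SOLVE$(0)$ is called at most $T^k$ times, and $f$ is evaluated only at $\hat x$ and at the points returned by these calls. Each $S_l$ has at most $T$ elements, so each circuit has at most $2knT+n$ gates. □

**Corollary 3.4.** *Fix $\lambda>1$. Let $f$ satisfy (1.2), where $[A-\lambda R,A+\lambda R]\subset\mathcal P_n$. Let a positive integer $\beta\ge\|f(0)\|$ and a rational $0<\varepsilon\le1$ be given. With a P-LCP solver, a point $x$ satisfying $\|x-x^*\|\le\varepsilon$ can be computed in deterministic time polynomial in the binary length of $(A,R,\beta,\varepsilon)$.*

*In particular, this problem has a polynomial algorithm if and only if the P-LCP has one.*

*Proof.* Take $k=\lceil4/(\lambda-1)\rceil$ and the constants of Lemma 2.2. Then $T$ is polynomially bounded. Start from $\hat x=0$ and $\tau=\beta$, and apply Algorithm 3.2 a total of $\lceil\log_2(\beta/(\gamma\varepsilon))\rceil$ times, halving $\tau$ each time. The accuracy follows from (2.2).

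In one application, every new point has components in $(\eta/\Gamma)\mathbb Z$. By the proof of Theorem 3.3, it lies within $3\tau/\gamma$ of $\hat x$. Also $\|\hat x-x^*\|\le\tau/\gamma$ and $\|x^*\|\le\beta/\gamma$. Hence all points, values, and circuits have polynomial length.

Conversely, the case $R=0$ is the P-LCP. Its exact rational solution can be recovered from polynomially many digits by continued fractions. □

**Remark 3.5.** For any approximate solution $\hat x$, the corollary encloses the error in $\hat x-x+[-\varepsilon,\varepsilon]^n$. The overestimation ratio $\kappa$ enters the number of linear problems only through its logarithm. The same is true of the positive diagonal scaling $\Delta$ studied in [1], because (1.2) and (3.1) are preserved when $(f,A,R)$ is replaced by $(\Delta f,\Delta A,\Delta R)$.

**Remark 3.6.** The set $\mathcal P_n$ is open. Every interval matrix contained in it therefore satisfies (3.1) for some $k$. The required $k$ may be very large, however, and our bound is polynomial only for bounded $k$.

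## 4. THE CASE OF ISOTONE NONLINEARITIES

We now dispense with the safety factor for a multivariate generalization of $ALCP(\Phi,M)$. Let

$$f_i(x)=\Psi_i(B_ix),\qquad B_i\in\mathbb Q^{m\times n}, \tag{4.1}$$

and make the following assumptions.

- **(A1)** Every matrix whose $i$th row is a row of $B_i$, for all $i$, belongs to $\mathcal P_n$. This is the block P-property of Cottle and Dantzig [7].
- **(A2)** Each $\Psi_i:\mathbb R^m\to\mathbb R$ is continuous and isotone, and $\Psi_i(z+te)\ge\Psi_i(z)+t$ for $t\ge0$.
- **(A3)** For rational $z$ and $\eta>0$, a *sign test* returns $1$ if $\Psi_i(z)\ge\eta$ and $0$ if $\Psi_i(z)\le-\eta$. Otherwise it may return either value.

If $M\in\mathcal P_n$ and $\Phi$ is continuous and isotone, then $ALCP(\Phi,M)$ has the form (4.1) with (A1) and (A2). The rows of $B_i$ are $e_i^TM$ and $e_i^T$, and $\Psi_i(z)=z_1+\Phi_i(z_2)$.

Let $\mathcal U_i$ be the convex hull of the rows of $B_i$, and take $\gamma,\Gamma$ from Lemma 2.2. That lemma gives a unique solution $x^*$. Conversely, (A1) is necessary if the solution is to be unique for all $\Psi_i$ satisfying (A2). To see this, choose $\Psi_i(z)=z_{j_i}+q_i$ and use Theorem 2.1.

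Let $C_i$ be $B_i$ with the additional row $e_i^T$, numbered $0$. Then

$$h_i(x)=\Psi_i'(C_ix),\qquad \Psi_i'(z_0,z):=\min\{z_0,\Psi_i(z)\}.$$

The functions $\Psi_i'$ again satisfy (A2) and (A3). By Lemma 2.2, for every $u$ there are $i$ and $\sigma=\pm1$ with

$$\sigma C_iu\ge\gamma\|u\|e. \tag{4.2}$$

We first solve a finite version of the problem. For each $i$, let $\Theta_i$ be a finite set of pairs $(j,\theta)$, where $0\le j\le m$ and $\theta$ is a rational threshold. Put

$$Z_i^-(x):=\{(j,\theta)\in\Theta_i:(C_ix)_j>\theta\},\qquad Z_i^+(x):=\{(j,\theta)\in\Theta_i:(C_ix)_j\ge\theta\}.$$

A *switching system* consists of nonconstant functions $\chi_i:2^{\Theta_i}\to\{0,1\}$ that are isotone with respect to inclusion. A solution is a point $x$ with

$$\chi_i(Z_i^-(x))=0,\qquad\chi_i(Z_i^+(x))=1,\qquad i=1,\dots,n. \tag{4.3}$$

**Lemma 4.1.** *Under (A1), every switching system has exactly one solution. If the $\chi_i$ are given by Boolean circuits with binary AND and OR gates, the solution is obtained from one P-LCP whose order is the total number of gates.*

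*Proof.* Replace the Boolean variable $(j,\theta)$ by $(C_ix)_j-\theta$, each AND by a minimum, and each OR by a maximum. The resulting output $F_i(x)$ is positive exactly when $\chi_i(Z_i^-(x))=1$. It is nonnegative exactly when $\chi_i(Z_i^+(x))=1$. Thus (4.3) means $F(x)=0$.

All slope matrices belong to $\mathcal J$, so Lemma 2.3 applies. Every nonconstant isotone Boolean function has such a circuit, which proves the first statement as well. □

These circuits may need exponentially many gates, and they are not known to us. The following proposition avoids constructing them. Its split by majority is in the spirit of [13, 23]. Recursions of logarithmic depth also occur in the algorithms for contractions in [20, 22].

**Proposition 4.2.** *Assume (A1), let $|\Theta_i|\le\nu$ for all $i$, and put $\ell=\lfloor\log_2\nu\rfloor+1$. A switching system whose functions are accessible only through evaluations can be solved with at most $(8n)^{\ell(\ell+1)/2}$ P-LCPs, each of order $O(n\nu^2(8n)^\ell)$. The method is deterministic. Its remaining work is polynomial in these bounds and in the length of the data.*

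*Proof.* *Step 1: Trees.* We consider switching systems whose $i$th function is given by a tree with AND and OR nodes. A leaf is a constant, a majority function

$$\operatorname{maj}_V(Z)=1\iff|Z\cap V|>|V|/2,$$

or a *hidden leaf*

$$\phi(Z)=\chi_i\big(W\cup(Z\cap V)\big),$$

where $V,W\subseteq\Theta_i$ are disjoint. We call $V$ the support of $\phi$. A hidden leaf with $\phi(\emptyset)=\phi(\Theta_i)$ is constant, and we always replace it by that constant.

A system has *level* $d$ if each tree has at most $(8n)^d$ leaves and each hidden leaf has a support of size at most $\nu/2^d$. The given system has level $0$.

A system of level $\ell$ has no hidden leaves. Each majority function has an AND/OR circuit with $O(\nu^2)$ gates, obtained for example by sorting. After eliminating the constants, we can solve such a system by Lemma 4.1.

It therefore suffices to solve a system of level $d<\ell$ with at most $4ns+1$ systems of level $d+1$, where $s=(8n)^d$. Indeed, $4ns+1\le(8n)^{d+1}$, and the product of these numbers is the asserted bound.

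We need one fact about trees. A *0-cut* is the set of leaves reached from the root by following all children at OR nodes and one chosen child at AND nodes. A *1-cut* is defined with AND and OR interchanged. If the tree has value $b\in\{0,1\}$, then some $b$-cut consists of leaves of value $b$. Any 0-cut and any 1-cut have **exactly one leaf in common**, since at each common inner node they have exactly one child in common. This is a familiar property of read-once formulas [18].

*Step 2: Substitutes for the hidden leaves.* For each hidden leaf $\phi$ with support $V$, we keep two lists, initially empty. The list $\mathcal E$ contains subsets of $V$ of size at most $|V|/2$. The list $\mathcal F$ contains subsets of $V$ of size greater than $|V|/2$. Each list retains only its latest $4n-1$ entries. Define

$$\tilde\phi(Z):=\bigvee_{E\in\mathcal E}\phi(Z\cap E)\ \vee\ \Big(\operatorname{maj}_V(Z)\wedge\bigwedge_{F\in\mathcal F}\phi(Z\cup F)\Big). \tag{4.4}$$

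For all other leaves, put $\tilde\phi=\phi$.

The function $\tilde\phi$ is isotone and agrees with $\phi$ at $\emptyset$ and $\Theta_i$. Formula (4.4) has fewer than $8n$ leaves, and the supports of its hidden leaves have size at most $|V|/2$. Replacing every $\phi$ by $\tilde\phi$ therefore gives a switching system of level $d+1$.

Since $\phi(Z\cap E)\le\phi(Z)\le\phi(Z\cup F)$, a hidden leaf has the following properties.

- **(a)** If $\phi(Z)=1$ and $\tilde\phi(Z)=0$, then $|Z\cap V|\le|V|/2$.
- **(b)** If $\phi(P)=1$ and some $E\in\mathcal E$ contains $P\cap V$, then $\tilde\phi(Z)=1$ for all $Z\supseteq P$.
- **(a′)** If $\phi(Z)=0$ and $\tilde\phi(Z)=1$, then $|Z\cap V|>|V|/2$.
- **(b′)** If $\phi(Q)=0$ and some $F\in\mathcal F$ is contained in $Q$, then $\tilde\phi(Z)=0$ for all $Z\subseteq Q$.

*Step 3: The iteration.* In each round, compute the solution $x$ of the substituted system. Stop if it solves the system of level $d$. Otherwise choose two cuts in each tree $i$ of the system of level $d$:

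- a 0-cut whose leaves satisfy $\tilde\phi(Z_i^-(x))=0$;
- a 1-cut whose leaves satisfy $\tilde\phi(Z_i^+(x))=1$.

For each hidden leaf in the 0-cut, append $Z_i^-(x)\cap V$ to $\mathcal E$ if its size is at most $|V|/2$. For each hidden leaf in the 1-cut, append $Z_i^+(x)\cap V$ to $\mathcal F$ if its size exceeds $|V|/2$.

*Step 4: Counting the rounds.* Let $y$ be the solution of the system of level $d$, and put $P_i=Z_i^+(y)$ and $Q_i=Z_i^-(y)$. Suppose that the first $t$ rounds are unsuccessful. In each of them $x\ne y$. By (4.2), each of them has at least one of the following $2n$ types:

$$(i,+):\ P_i\subseteq Z_i^-(x),\qquad\qquad (i,-):\ Z_i^+(x)\subseteq Q_i.$$

Fix $i$, and fix a 1-cut $K$ of the $i$th tree whose leaves satisfy $\phi(P_i)=1$. Assign each round to the unique leaf that its 0-cut shares with $K$. For a leaf in $K$, the list $\mathcal E$ changes only in rounds assigned to that leaf.

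Consider a round of type $(i,+)$ assigned to $\phi$. Then $\phi(Z_i^-(x))=1$ and $\tilde\phi(Z_i^-(x))=0$. So $\phi$ is hidden, and by (a) its list receives a set containing $P_i\cap V$. This entry is still present at the start of each of the next $4n-1$ rounds assigned to $\phi$. By (b), none of these rounds has type $(i,+)$.

If $t_\phi$ rounds are assigned to $\phi$, the number of rounds of type $(i,+)$ is therefore at most

$$\sum_{\phi\in K}\Big\lceil\frac{t_\phi}{4n}\Big\rceil\le s+\frac t{4n}.$$

The same bound holds for type $(i,-)$. Here we fix a 0-cut whose leaves satisfy $\phi(Q_i)=0$, intersect it with the 1-cut of each round, and use (a′) and (b′).

Adding over all types gives $t\le2ns+t/2$. Hence $t\le4ns$, as required. □

We pass from switching systems to $NCP(f)$ by choosing the thresholds adaptively. For this we use weight doubling, which goes back to Clarkson [6], in the form with quantiles used by Fan and Kim [11].

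**Theorem 4.3.** *Let $f$ be given by (4.1), and assume (A1)–(A3). Let $\beta\ge\|f(0)\|$ be a positive integer and let $0<\varepsilon\le1$ be rational. Put $N=n(m+1)$, and let $L$ be the binary length of $(B_1,\dots,B_n,\beta,\varepsilon)$. With a P-LCP solver, a point $x$ satisfying $\|x-x^*\|\le\varepsilon$ can be computed deterministically in time*

$$2^{O(\log^3N)}L^{O(1)}.$$

*The P-LCPs that occur have order $2^{O(\log^2N)}$. In particular, this problem has a quasi-polynomial algorithm if and only if the P-LCP has one.*

*Proof.* Set

$$\tau=\gamma\varepsilon/2,\qquad\eta=1/\lceil3\kappa/\tau\rceil,\qquad\omega=\lceil\kappa\beta\rceil+2,\qquad p_i=C_ix^*.$$

By (2.2), $\|p_i\|\le\omega-2$. All sign tests below are tests of $\Psi_i'$ with tolerance $\eta$. Since $\Psi_i'(p_i)=0$, assumption (A2) shows that

$$\text{the test gives }1\text{ if }z\ge p_i+\eta e,\quad\text{and }0\text{ if }z\le p_i-\eta e. \tag{4.5}$$

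*A stopping rule.* We accept $x$ if, for all $i$, the test gives $0$ at $C_ix-\tau e$ and $1$ at $C_ix+\tau e$. By (4.2) and (4.5), an accepted point satisfies $\gamma\|x-x^*\|<\tau+\eta\le\gamma\varepsilon$.

If $\gamma\|x-x^*\|<2\eta$, then $\|C_ix-p_i\|<2\kappa\eta\le\tau-\eta$ for all $i$, so $x$ is accepted. Every rejected point thus satisfies

$$\gamma\|x-x^*\|\ge2\eta. \tag{4.6}$$

*The thresholds.* For each of the $N$ pairs $(i,j)$, keep weights on the grid $\eta\mathbb Z\cap(-\omega,\omega]$, all initially equal to $1$. In each iteration, choose for $r=1,\dots,4N$ the first grid point $\theta$ at which the cumulative weight reaches the fraction $r/(4N)$ of the total. The sets $\Theta_i$ consist of the resulting pairs $(j,\theta)$.

Then $|\Theta_i|\le4N^2$, and $\omega$ is always a threshold. An interval containing no threshold of $(i,j)$ carries less than $1/(4N)$ of the weight of $(i,j)$.

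*The switching system.* For $Z\subseteq\Theta_i$, define a vector $\zeta(Z)$ by

$$\zeta(Z)_j:=\max\big(\{-\omega\}\cup\{\theta:(j,\theta)\in Z\}\big).$$

Call $Z$ *high* if $\zeta(Z)\ge p_i+\eta e$, and *low* if $\zeta(Z)\le p_i-\eta e$. Supersets of high sets are high, and subsets of low sets are low. The set $\Theta_i$ is high and $\emptyset$ is low.

Run the method of Proposition 4.2, and answer a request for $\chi_i(Z)$ as follows. If $Z$ contains a set already answered by $1$, answer $1$. If it is contained in a set already answered by $0$, answer $0$. Otherwise apply the sign test at $\zeta(Z)$.

By induction, no set answered by $1$ is contained in a set answered by $0$. By (4.5), high sets receive $1$ and low sets receive $0$. At any time, therefore, all answers so far agree with the function that equals $1$ exactly on the high sets and on the supersets of the sets answered by $1$. This function is isotone and vanishes on low sets.

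The method is deterministic, so it stops within its bound. It returns the solution $x$ of a switching system whose functions are $1$ on high sets and $0$ on low sets.

If $x$ is accepted, we stop. Otherwise, for every $(i,j)$, we double the weights in the open interval

$$I_{ij}:=\big(\zeta(Z_i^-(x))_j,\ (C_ix)_j\big),$$

which may be empty. This interval contains no threshold of $(i,j)$.

*Progress.* Let $p'_{ij}$ be the least multiple of $\eta$ that is at least $p_{ij}+\eta$. It is a grid point, and $p'_{ij}<p_{ij}+2\eta$. We claim that $p'_{ij}\in I_{ij}$ for some $(i,j)$ whenever $x$ is rejected.

By (4.2) and (4.6), there is an $i$ with $C_ix\le p_i-2\eta e$ or $C_ix\ge p_i+2\eta e$. In the first case $Z_i^+(x)$ would be low, contrary to (4.3). So the second case holds. By (4.3), $Z_i^-(x)$ is not high. Hence, for some $j$,

$$\zeta(Z_i^-(x))_j<p_{ij}+\eta\le p'_{ij}<(C_ix)_j,$$

which proves the claim.

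Each rejection thus at least doubles the product of the $N$ weights at the points $p'_{ij}$. Each total weight grows by a factor of at most $1+1/(4N)$. After $t$ rejections,

$$2^t\le(2\omega/\eta)^N\Big(1+\frac1{4N}\Big)^{Nt}\le(2\omega/\eta)^N\exp(t/4).$$

It follows that $t\le3N\ln(2\omega/\eta)$, which is polynomial in $L$.

The weights are step functions with $O(t+1)$ pieces, so the thresholds can be computed in polynomial time. Proposition 4.2 with $\nu=4N^2$ now gives the stated bounds. The converse reduction is the case $m=1$, $\Psi_i(z)=z+q_i$. □

Theorem 4.3 needs values of the $\Psi_i$ throughout $\mathbb R^m$. In the following case, values of $f$ suffice.

**Corollary 4.4.** *Assume (A1), and let the rows of each $B_i$ be affinely independent. Let $f$ be continuously differentiable, with $\nabla f_i(x)$ in the simplex spanned by the rows of $B_i$ for all $i$ and $x$. Then the conclusion of Theorem 4.3 holds with approximate evaluations of $f$ in place of (A3).*

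*Proof.* By affine independence, every $z\in\mathbb R^m$ can be written as $z=B_ix+te$, and such a representation is found by linear algebra. Put $\Psi_i(z):=f_i(x)+t$.

If $B_ix+te\ge B_ix'+t'e$, the mean value theorem gives $f_i(x)-f_i(x')\ge t'-t$. Hence $\Psi_i$ is well defined and isotone. It satisfies $\Psi_i(z+te)=\Psi_i(z)+t$ and is therefore continuous. Thus (4.1), (A2), and (A3) hold. □

## 5. EXAMPLES

The following examples illustrate the hypotheses of Section 3. They are verified by hand; we report no numerical experiments.

**Example 5.1. A Matrix with a Singular Interval System.** Consider

$$A=\begin{pmatrix}5&3&2\\5&5&3\\2&1&1\end{pmatrix},\qquad R=\frac1{100}\,ee^T.$$

By Remarks 3.10 and 3.13 of [1], the interval system for the error contains singular matrices for both scalings tried there, even when $R=0$.

Let every entry of $A$ change by at most $\delta=1/20$. The diagonal stays positive, and the principal minors of order two are at least $1-10\delta>0$. The moduli of the cofactors of $A$ sum to $27$, and so do its entries. The determinant is therefore at least

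$$3-27\delta-54\delta^2-6\delta^3>0.$$

Thus (3.1) holds with $k=1$, and Theorem 3.3 applies to every $f$ satisfying (1.2).

**Example 5.2. Exponential Error Constants.** Let $n\ge17$ be odd, let $C$ be the cyclic shift matrix, and put $A=I_n+C$ and $R=C/5$. For $\lambda=5$, every matrix in $\mathcal J$ has the form $I_n+W$, where $W$ is a cyclic shift with weights $w_i\in[0,2]$. Its proper principal minors equal $1$, and its determinant is $1+\prod_i w_i$. So (3.1) holds with $k=1$. Moreover,

$$(I_n+W)^{-1}=\Big(1+\prod_i w_i\Big)^{-1}\sum_{r=0}^{n-1}(-W)^r.$$

We may take $\kappa=3\cdot2^n$, and $O(n^2)$ linear problems suffice to halve the bound on the residual.

Choosing one weight equal to $0$ and the others equal to $6/5$ shows that the upper constant in [1, Theorem 3.20], with $\Delta=I_n$, is at least $(6/5)^{n-1}$.

It would not be enough to freeze the nonlinear part at the last iterate. Let $g(x)=Cx/5+q$, with $q$ chosen so that $x^*=e$. Near $x^*$, that iteration multiplies the error by $-A^{-1}C/5$. The spectral radius of this matrix is $1/(10\sin(\pi/(2n)))>1$.

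**Example 5.3. Dense Data without a Short Description.** Let $a_{ij}=1$ for $j\ge i$, let $a_{i+1,i}=-1$, and let all other entries vanish. Put $R=|A|/6$.

All matrices in $[A-5R,A+5R]$ have the sign pattern of $A$. Every nonzero term in the expansion of a principal minor is positive, because a cycle of length $l$ uses $l-1$ subdiagonal entries. Hence (3.1) holds with $k=1$.

By McShane's formula, $g_1$ can take arbitrarily prescribed values from $\{0,1/6\}$ at the vertices of the unit cube. This gives $2^{2^n}$ admissible mappings at mutual distance at least $1/6$. Uniform approximation of all of them within less than $1/12$ needs descriptions of exponential length. Algorithm 3.2 uses only polynomially many values of each.

## 6. CONCLUDING REMARKS

For the two classes treated here, the nonlinearity adds only a polynomial or a quasi-polynomial overhead to the P-LCP. Both proofs rest on Lemma 2.2: for any error vector, some row detects its direction under all admissible slopes. The algorithms never identify this row. They improve the models of all rows, and the analysis follows the one that matters.

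The following questions are not settled here.

- Is there a polynomial reduction for all interval P-matrices, without a fixed safety factor? The exponent in Theorem 3.3 grows like $4/(\lambda-1)$ as $\lambda\to1$.
- Can the overhead in Theorem 4.3, or at least the order of its linear problems, be made polynomial?
- Our results are reductions. They give no polynomial algorithm for the P-LCP itself.
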